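\documentclass[10pt,letterpaper]{article}

\usepackage[letterpaper,hmargin=1.25in,vmargin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mn}{\mathbf{m}_n}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Supporting Hyperplane Proof of the Sandwich Likelihood Correction for Bayesian Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Sriram (2015) that justifies the sandwich likelihood correction for Bayesian quantile regression. It rests on one mean and variance calculation at a fixed parameter value, and on $2p$ supporting hyperplanes of the check loss, where $p$ is the number of coefficients. No uniform approximation of the likelihood and no preliminary rate of convergence is needed.
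\end{abstract}

\section{Introduction}

Linear quantile regression describes the $\tau^{th}$ quantile, $0<\tau<1$, of each of the independent responses $Y_1,\ldots,Y_n$ by a linear function of a covariate vector $\bX_i\in\R^p$. The classical estimator of \citet{KB78} is
\begin{equation}\label{qr}
\bb^M_n\in\arg\min_{\bb}\sum_{i=1}^n\rho_\tau(Y_i-\bX_i^T\bb),\qquad \rho_\tau(u)=u(\tau-I_{(u\le0)}).
\end{equation}
The Bayesian method of \citet{YM01} combines a prior with the working likelihood that comes from the asymmetric Laplace density (ALD),
\begin{equation}\label{ald}
f^{(n)}_{\bb}=\tau^n(1-\tau)^n\exp\Big\{-\sum_{i=1}^n\rho_\tau(Y_i-\bX_i^T\bb)\Big\}.
\end{equation}
Since the data need not follow the ALD, the resulting credible sets can have the wrong coverage even in large samples. Building on \citet{M13}, \citet{S15} repaired this by a second Bayesian update with a normal ``sandwich likelihood''. The main result of that paper, its Theorem 2, gives normal approximations in total variation to the original and the corrected posterior. Related variance adjustments are due to \citet{CH03} and \citet{YWH16}.

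The proof in \citet{S15} passes through $\sqrt n$-concentration of the posterior and its moments, uniform local asymptotic normality, the Bernstein--von Mises theorem of \citet{KV12}, and the linear expansion of $\bb^M_n$ in \citet{K05}. The first of these extends arguments of \citet{SRG13}, whose claim about the $\sqrt n$ rate was later corrected \citep{SR17}.

The shortest earlier route that we know to results of this type uses convexity. \citet[Theorem 4.2]{HP93} treat the posterior mean by bounding a log-concave likelihood by an exponential function and applying dominated convergence. \citet[Theorem 2]{B26} obtains convergence in total variation for log-concave posteriors, and \citet[Theorem 1]{T26} obtains it for convex losses together with convergence of the posterior covariance. These three results are stated for identically distributed data. Each gets its tail bound by extending a quadratic approximation outward from a ball, so the approximation must first be established uniformly over the ball. That step is a theorem in itself. Hjort and Pollard use the convexity lemma for it \citep{AG82,P91}.

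The purpose of this paper is to prove Sriram's theorem without that step. We keep the dominated convergence argument of Hjort and Pollard, but obtain the dominating function from the slopes of the loss. At any fixed point, the slope is a sum of independent terms built from indicators, and Chebyshev's inequality controls it. The supporting hyperplanes at just $2p$ fixed points then form a pyramid that lies below the loss on all of $\R^p$. Thus no supremum of a random process has to be estimated, the parameter space is not split into regions, and nothing need be known about $\bb^M_n$. The same lemma also covers the corrected posterior.

Section \ref{method} recalls the method and Section \ref{results} gives the results. The lemmas are proved in the Appendix.

\section{The Sandwich Likelihood Method}\label{method}

The covariates are non-random, and $Y_i$ has an unknown density $p_i$ with $\tau^{th}$ quantile $\bX_i^T\bb_0$. Put $S_n=\frac1n\sum_{i=1}^n\bX_i\bX_i^T$ and
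\begin{equation}\label{matrices}
V=\lim_{n\to\infty}\frac1n\sum_{i=1}^np_i(\bX_i^T\bb_0)\bX_i\bX_i^T,\qquad S=\lim_{n\to\infty}S_n,\qquad \Sigma=\tau(1-\tau)V^{-1}SV^{-1}.
\end{equation}
For a prior density $\pi$, the method of \citet{S15} runs as follows.
\begin{itemize}
\item[] \textbf{Step 1.} Let $\Pi_n$ be the distribution with density proportional to $f^{(n)}_{\bb}\pi(\bb)$. Call its mean $\tilde\bb_n$ and its covariance matrix $\frac1nV_n^{-1}$.
\item[] \textbf{Step 2.} Set $\Sigma_n=\tau(1-\tau)V_n^{-1}S_nV_n^{-1}$. Let $\Pi^{prop}_n$ be the distribution with density proportional to $g^{(n)}_{\bb}\pi(\bb)$, where
\begin{equation}\label{sandwich}
g^{(n)}_{\bb}=|\Sigma_n/n|^{-1/2}\exp\Big\{-\frac n2(\tilde\bb_n-\bb)^T\Sigma_n^{-1}(\tilde\bb_n-\bb)\Big\}.
\end{equation}
\end{itemize}

\begin{remark}
The factor $\frac12$ in the exponent of (\ref{sandwich}) is missing from equation (6) of \citet{S15}. This is a misprint, since the proof there uses it. Without the factor, the argument below gives $\Sigma/2$ in place of $\Sigma$ in Theorem \ref{thm2}(b).
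\end{remark}

\section{Theoretical Results}\label{results}

Throughout, $P$, $E$, $o_P$ and $O_P$ refer to the true law of the data, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The errors $Z_i=Y_i-\bX_i^T\bb_0$ satisfy $P(Z_i\le0)=\tau$. We write $\Phi(B,\boldsymbol\mu,\Gamma)$ for the $N(\boldsymbol\mu,\Gamma)$ probability of a Borel set $B$.

The first assumption concerns the prior, which may be improper.
\begin{itemize}
\item[] \textbf{Assumption A.} $\pi$ is bounded, and is continuous and positive at $\bb_0$.
\end{itemize}
The next two bound the covariates and give meaning to (\ref{matrices}).
\begin{itemize}
\item[] \textbf{Assumption B.} $M:=\sup_i\|\bX_i\|<\infty$.
\item[] \textbf{Assumption C.} The limits $V$ and $S$ exist, and $V$ is nonsingular.
\end{itemize}
The last one controls the true densities near the quantile.
\begin{itemize}
\item[] \textbf{Assumption D.} There are $C,\eta>0$ and a neighborhood of $\bb_0$ such that, for every $i$ and every $\bb$ in that neighborhood,
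\[
p_i(\bX_i^T\bb_0)\le C\qquad\mbox{and}\qquad|p_i(\bX_i^T\bb)-p_i(\bX_i^T\bb_0)|\le C|\bX_i^T(\bb-\bb_0)|^\eta .
\]
\end{itemize}
Assumption A follows from Assumption 1(a) of \citet{S15}, while B and D are Assumptions 2 and 5 there. Assumption C is presupposed by the statement of that paper's theorems. (Nonsingularity also follows from its Assumptions 3 and 5; see the end of the Appendix.) Its moment conditions on the prior and the errors, Assumptions 1(b) and 4, will not be used.

The objects of Section \ref{method} are well defined for large $n$, and we consider only such $n$. Indeed, $CS-V$ is nonnegative definite, so $S$, $\Sigma$ and eventually $S_n$ are positive definite. Then $\sum_i|\bX_i^T\bb|$ is a norm in $\bb$, and $f^{(n)}_{\bb}$ decays exponentially in $\|\bb\|$ because $\rho_\tau(u)\ge\min(\tau,1-\tau)|u|$. Hence the minimum in (\ref{qr}) is attained, and $\Pi_n$ is proper with finite moments. As $\Pi_n$ has a density, $V_n^{-1}$ and $\Sigma_n$ are positive definite.

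Both steps of the method will be handled through one condition. Let $H$ be a non-random symmetric positive definite matrix and let $\mn=O_P(1)$ be random vectors. We say that random functions $A_n:\R^p\to\R$ satisfy \emph{condition $L(H,\mn)$} if there are random vectors $D_n(\bv)$, $\bv\in\R^p$, with
\begin{align}
A_n(\bd)&\ge A_n(\bv)+D_n(\bv)^T(\bd-\bv)&&\mbox{for all }\bd,\bv,\label{support}\\
D_n(\bv)&=H(\bv-\mn)+o_P(1)&&\mbox{for each fixed }\bv.\label{linear}
\end{align}
In words, $A_n$ is convex and its slope is asymptotically linear, one point at a time. The condition is unaffected if $\mn$ is changed by $o_P(1)$. The first lemma verifies it for the ALD likelihood, in the local parameter $\bd=\sqrt n(\bb-\bb_0)$.

\begin{lemma}\label{slope}
Under Assumptions B to D, the functions $U_n(\bd)=\sum_{i=1}^n\rho_\tau(Z_i-\bX_i^T\bd/\sqrt n)$ satisfy $L(V,\Delta_n)$, where
\[
\Delta_n=V^{-1}\frac1{\sqrt n}\sum_{i=1}^n(\tau-I_{(Z_i\le0)})\bX_i=O_P(1).
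\]
\end{lemma}

The second lemma turns the condition into a normal approximation that includes the first two moments.

\begin{lemma}\label{normal}
Let Assumption A hold and let $A_n$ satisfy $L(H,\mn)$. With probability tending to one, $\pi(\bb_0+\bd/\sqrt n)e^{-A_n(\bd)}$ can be normalized to a probability density $q_n(\bd)$. If $\varphi_n$ is the $N(\mn,H^{-1})$ density, then
\[
\int(1+\|\bd\|^2)\,|q_n(\bd)-\varphi_n(\bd)|\,d\bd=o_P(1).
\]
\end{lemma}

These two lemmas suffice for the main theorem. The third, which recovers the familiar linear expansion of $\bb^M_n$, serves only to obtain Theorem 1 of \citet{S15} as well.

\begin{lemma}\label{argmin}
If $A_n$ satisfies $L(H,\mn)$ and the random vector $\hat\bd_n$ minimizes $A_n$, then $\hat\bd_n=\mn+o_P(1)$.
\end{lemma}

\begin{theorem}\label{thm1}
Under Assumptions A to D, for any measurable choice of $\bb^M_n$,
\[
\sup_B\left|\Pi_n\big(\sqrt n(\bb-\bb_0)\in B\big)-\Phi\big(B,\sqrt n(\bb^M_n-\bb_0),V^{-1}\big)\right|=o_P(1).
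\]
\end{theorem}
\begin{proof}
The vector $\hat\bd_n=\sqrt n(\bb^M_n-\bb_0)$ minimizes $U_n$. By Lemmas \ref{slope} and \ref{argmin}, $U_n$ satisfies $L(V,\hat\bd_n)$. Now apply Lemma \ref{normal} with $A_n=U_n$, for which $q_n$ is the density of $\bd$ under $\Pi_n$.
\end{proof}

We come to the main theorem, whose proof does not use Lemma \ref{argmin} or Theorem \ref{thm1}.

\begin{theorem}\label{thm2}
Under Assumptions A to D,
\begin{align*}
(a)\quad&\sup_B\left|\Pi_n\big(\sqrt n(\bb-\bb_0)\in B\big)-\Phi\big(B,\sqrt n(\tilde\bb_n-\bb_0),V^{-1}\big)\right|=o_P(1),\\
(b)\quad&\sup_B\left|\Pi^{prop}_n\big(\sqrt n(\bb-\bb_0)\in B\big)-\Phi\big(B,\sqrt n(\tilde\bb_n-\bb_0),\Sigma\big)\right|=o_P(1).
\end{align*}
\end{theorem}
\begin{proof}
Under $\Pi_n$, the local parameter $\bd$ has mean $\tilde\bd_n=\sqrt n(\tilde\bb_n-\bb_0)$ and covariance matrix $V_n^{-1}$. By Lemmas \ref{slope} and \ref{normal}, its first and second moments are within $o_P(1)$ of those of $N(\Delta_n,V^{-1})$. Since $\Delta_n=O_P(1)$, this gives
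\begin{equation}\label{moments}
\tilde\bd_n=\Delta_n+o_P(1),\qquad V_n^{-1}=V^{-1}+o_P(1),\qquad\mbox{and hence}\qquad\Sigma_n^{-1}=\Sigma^{-1}+o_P(1).
\end{equation}
By the first relation, $U_n$ also satisfies $L(V,\tilde\bd_n)$, and Lemma \ref{normal} gives (a).

In the local parameter, the sandwich likelihood is proportional to $e^{-A_n(\bd)}$ with $A_n(\bd)=\frac12(\bd-\tilde\bd_n)^T\Sigma_n^{-1}(\bd-\tilde\bd_n)$. This function is convex, and by (\ref{moments}) its gradient at a fixed $\bv$ is
\[
\Sigma_n^{-1}(\bv-\tilde\bd_n)=\Sigma^{-1}(\bv-\tilde\bd_n)+o_P(1).
\]
So $A_n$ satisfies $L(\Sigma^{-1},\tilde\bd_n)$, and Lemma \ref{normal} gives (b).
\end{proof}

\begin{remark}[On coverage]
The independent summands of $\Delta_n$ are centered and uniformly $O(n^{-1/2})$, and the covariance matrix of $\Delta_n$ tends to $\Sigma$. By the Lindeberg theorem and (\ref{moments}), $\sqrt n(\tilde\bb_n-\bb_0)$ is asymptotically $N(\bz,\Sigma)$. The spread of the corrected posterior in (b) therefore matches the sampling spread of its center.
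\end{remark}

\begin{remark}[On a fixed scale parameter]
If the ALD is given a fixed scale $\sigma>0$, then $U_n$ becomes $U_n/\sigma$, which satisfies $L(V/\sigma,\Delta_n)$. The same proof gives (a) with $\sigma V^{-1}$ in place of $V^{-1}$. It gives (b) unchanged, provided that the covariance matrix in Step 1 is divided by $\sigma$.
\end{remark}

\section*{Appendix}

The devices used below are classical. Lemma \ref{slope} is the elementary, pointwise part of the asymptotic linearity of regression scores \citep{J77,RC80}. Bounding a convex function below by finitely many supporting hyperplanes is the idea of the cutting-plane method \citep{K60}. The integration in Lemma \ref{normal} follows \citet{HP93}, and Lemma \ref{argmin} is a monotonicity argument in the manner of \citet{M62} and \citet{J77}. No result from these papers is assumed.

\begin{proof}[{\bf\underline{Proof of Lemma \ref{slope}}}]
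Since $\rho_\tau(u')=\max\{\tau u',(\tau-1)u'\}$, we have $\rho_\tau(u')\ge\rho_\tau(u)+(\tau-I_{(u\le0)})(u'-u)$ for all real $u,u'$. Summing over the observations gives (\ref{support}) for $U_n$, with
\[
D_n(\bv)=\frac1{\sqrt n}\sum_{i=1}^n\big(I_{(Z_i\le\bX_i^T\bv/\sqrt n)}-\tau\big)\bX_i .
\]
The terms of $D_n(\bz)=-V\Delta_n$ are independent and centered, so $E\|D_n(\bz)\|^2\le M^2$ and $\Delta_n=O_P(1)$.

Fix $\bv$, and put $t_i=\bX_i^T\bv/\sqrt n$ and $\xi_i=I_{(Z_i\le t_i)}-I_{(Z_i\le0)}$. By Assumptions B and D, uniformly in $i$,
\[
E\xi_i=t_i\int_0^1p_i\big(\bX_i^T(\bb_0+s\bv/\sqrt n)\big)\,ds=p_i(\bX_i^T\bb_0)\,t_i+O(n^{-(1+\eta)/2}).
\]
As $\xi_i$ takes only the values $0$ and $\operatorname{sign}(t_i)$, we also have $E\xi_i^2=|E\xi_i|=O(n^{-1/2})$. Thus $D_n(\bv)-D_n(\bz)=n^{-1/2}\sum_i\xi_i\bX_i$ has mean tending to $V\bv$, and each of its coordinates has variance $O(n^{-1/2})$. Chebyshev's inequality gives $D_n(\bv)=V(\bv-\Delta_n)+o_P(1)$, which is (\ref{linear}).
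\end{proof}

\begin{proof}[{\bf\underline{Proof of Lemma \ref{normal}}}]
Subtracting $A_n(\bz)$, we may assume that $A_n(\bz)=0$. We compare $A_n$ with $Q_n(\bd)=\frac12\bd^TH\bd-\bd^TH\mn$.

\smallskip
\emph{Convergence at a point.} Fix $\bd$ and an integer $k\ge1$. Apply (\ref{support}) in both directions to consecutive points $j\bd/k$ and add, to get
\[
\frac1k\sum_{j=0}^{k-1}\bd^TD_n(j\bd/k)\ \le\ A_n(\bd)\ \le\ \frac1k\sum_{j=1}^{k}\bd^TD_n(j\bd/k).
\]
By (\ref{linear}), the two bounds equal $Q_n(\bd)\mp\bd^TH\bd/(2k)+o_P(1)$. Since $k$ is arbitrary,
\begin{equation}\label{pointwise}
A_n(\bd)-Q_n(\bd)=o_P(1).
\end{equation}

\emph{Domination.} Given $\epsilon>0$, choose $K>0$ with $\limsup_nP(\|H\mn\|>K)\le\epsilon$. Put $a=(K+2)\sqrt p$, and let $F$ consist of the $2p$ points $\pm aH^{-1}\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. By (\ref{linear}), the event
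\[
\Omega_n=\big\{\|H\mn\|\le K,\ \mbox{ and }\ \|D_n(\bv)-H(\bv-\mn)\|\le1\mbox{ for all }\bv\in F\cup\{\bz\}\big\}
\]
has $\limsup_nP(\Omega_n^c)\le\epsilon$. For any $\bd$, there is $\bv\in F$ with $(H\bv)^T\bd=a\max_j|\delta_j|\ge(K+2)\|\bd\|$. On $\Omega_n$ we have $\|D_n(\bv)-H\bv\|\le K+1$, so that $D_n(\bv)^T\bd\ge\|\bd\|$. We also have $\|D_n(\bv)-D_n(\bz)\|\le a+2$. Using (\ref{support}) at $\bv$ and then at $\bz$, we find that on $\Omega_n$, for every $\bd$,
\begin{equation}\label{pyramid}
A_n(\bd)\ \ge\ D_n(\bz)^T\bv+D_n(\bv)^T(\bd-\bv)\ \ge\ \|\bd\|-b,\qquad b:=a(a+2)\|H^{-1}\|.
\end{equation}
The same bound holds on $\Omega_n$ for the convex function $Q_n$, whose gradient is exactly $H(\bv-\mn)$.

\smallskip
\emph{Integration.} Let
\[
u_n(\bd)=\pi(\bb_0+\bd/\sqrt n)e^{-A_n(\bd)},\quad w_n(\bd)=\pi(\bb_0)e^{-Q_n(\bd)},\quad R_n=\int(1+\|\bd\|^2)|u_n-w_n|\,d\bd .
\]
By (\ref{pyramid}), $I_{\Omega_n}|u_n(\bd)-w_n(\bd)|\le(\sup\pi)e^{b-\|\bd\|}$. For fixed $\bd$, the left side tends to zero in probability, by (\ref{pointwise}), Assumption A and the fact that $e^{-x}$ is Lipschitz on $[-b,\infty)$. Being bounded, it also tends to zero in mean. Fubini's theorem and dominated convergence now give $E[I_{\Omega_n}R_n]\to0$. Since $\epsilon$ is arbitrary, $R_n=o_P(1)$.

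It remains to normalize. Completing the square shows that $w_n=c_n\varphi_n$, where $c_n\ge c:=\pi(\bb_0)\int e^{-\bd^TH\bd/2}d\bd>0$. Also, $z_n=\int u_n\,d\bd$ satisfies $|z_n-c_n|\le R_n$. So when $R_n<c$, the density $q_n=u_n/z_n$ exists, and $z_n(q_n-\varphi_n)=(u_n-w_n)+(c_n-z_n)\varphi_n$. Therefore
\[
\int(1+\|\bd\|^2)|q_n-\varphi_n|\,d\bd\ \le\ \frac{R_n\,(2+\|\mn\|^2+\operatorname{tr}H^{-1})}{c-R_n}=o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[{\bf\underline{Proof of Lemma \ref{argmin}}}]
Fix $\epsilon,K>0$. Take a finite set $F$ such that every vector of norm at most $K+3\epsilon$ is within $\epsilon$ of $H\bv$ for some $\bv\in F$. Suppose that $\|H\mn\|\le K$ and that $\|D_n(\bv)-H(\bv-\mn)\|\le\epsilon$ for all $\bv\in F$.

Write $\hat\bd_n=\mn+r\bu$ with $r\ge0$ and $\|\bu\|=1$, and choose $\bv\in F$ with $\|H(\bv-\mn)-3\epsilon\bu\|\le\epsilon$. Then $\|D_n(\bv)-3\epsilon\bu\|\le2\epsilon$. Since $A_n(\hat\bd_n)\le A_n(\bv)$, (\ref{support}) gives $D_n(\bv)^T(\hat\bd_n-\bv)\le0$, and so
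\[
\epsilon r\ \le\ rD_n(\bv)^T\bu\ \le\ D_n(\bv)^T(\bv-\mn)\ \le\ 5\epsilon\cdot4\epsilon\|H^{-1}\|.
\]
By (\ref{linear}), it follows that
\[
\limsup_nP\big(\|\hat\bd_n-\mn\|>20\epsilon\|H^{-1}\|\big)\le\limsup_nP(\|H\mn\|>K).
\]
The right side tends to zero as $K\to\infty$.
\end{proof}

\begin{remark}[On the nonsingularity of $V$]
Assumption 3 of \citet{S15} supplies an intercept $X_{i1}=1$, and a constant $C'>0$ with $P(0<Z_i<t)>C't$ for all $i$ and all small $t>0$. With Assumption D, this gives $p_i(\bX_i^T\bb_0)\ge C'$, so $V$ is nonsingular if $S$ is. The same assumption supplies $\epsilon_0>0$ with the following property, after a centering of the covariates (an invertible linear map). For each $j\ge2$ and each pattern of signs of coordinates $2,\ldots,p$, the indices $i$ for which $\bX_i$ has that pattern and $|X_{ij}|>\epsilon_0$ have positive lower density. Given $\bu\ne\bz$, we may take $u_1\ge0$. Matching the signs of $\bu$ then gives $\bX_i^T\bu\ge u_1+\epsilon_0\max_{j\ge2}|u_j|>0$ on such a set of indices. Hence $\bu^TS\bu>0$.
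\end{remark}

\end{document}
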